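# Exact Capacity-Distortion Regions for the Gaussian Multiple Access Channel with Independent, Strictly Causally Known States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint state and message communication over the $K$-encoder Gaussian multiple access channel without feedback. Each encoder knows one of $K$ independent additive Gaussian states strictly causally. The distortion is a weighted sum of the squared errors on the individual states and on their total. Under a total power constraint, we determine the entire capacity-distortion region at every distortion level when only the total is estimated, when $K=2$ and only the individual states are estimated, and when $K=2$ and the model is symmetric. We also determine it for every $K$ and all positive weights at small distortion. In the remaining cases our bounds on the private sum rate differ by $1/2$ nat, whatever $K$ is. For two encoders at small distortion, the result extends to individual power constraints if the powers are equal or there is no common message. The code combines state descriptions with an analog rotation of the state sequences. The converse combines an entropy identity forced by strict causality with Courtade's strong entropy power inequality.

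## I. Introduction

In joint state and message communication, a decoder recovers messages and also estimates the channel state. The resulting capacity-distortion (C-D) trade-off is understood for several single-user models [1]–[3]. It is also known for the Gaussian multiple access channel (MAC) whose encoders share one noncausally known state [4].

Much less is known when the encoders see different parts of the state. Even without estimation, the capacity region is open in general [5], [6]. Li, Andrei, Mönich and Boche [7] gave a general inner bound in which the encoders quantize past observations and forward the descriptions. It was later improved in [8]. Lapidoth and Ni [9] recently found the region for finite alphabets, independent state components and nearly lossless reconstruction. They do not address the lossy case.

In this paper we treat the lossy problem for the Gaussian model with independent additive states, strictly causal side information and no feedback. Two effects determine the answer.

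First, *the decoder's errors on the states cannot be made independent.* A strictly causal encoder cannot change the differential entropy of the sum of its input and its state. Courtade's inequality [10] turns this into a sharp lower bound on the dependence that remains after decoding. The bound holds for every code, whether or not the decoder can recover the channel inputs.

Second, *the encoders can increase this dependence without wasting power.* If they all apply the same all-pass filter to their states, the channel behaves as if it had stronger i.i.d. states. When the total state matters, this can beat the inner bound of [7] by an unbounded amount. For two encoders at small distortion, we find exactly when that bound is optimal.

Several ingredients have precedents. Entropy conservation under strictly causal operations and all-pass filters both occur in Gaussian feedback coding [11], [12]. Analog transmission is known to help with computing sums [13], [14]. Courtade used his inequality to reprove the two-encoder source coding theorem of Wagner, Tavildar and Viswanath [15], and our analysis of the bound of [7] borrows an argument from [15].

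*Notations:* Logarithms are natural, $\mathsf C(x)=\frac12\log(1+x)$, and $\mathbf 1$ is the all-ones vector. For $A\subseteq[K]=\{1,\dots,K\}$, we write $R_A=\sum_{k\in A}R_k$, and likewise for other rates and powers. For random variables, $S_A=(S_k)_{k\in A}$. The entropy power of $B\in\mathbb R^n$ is $\mathsf N(B)=e^{2h(B)/n}/(2\pi e)$, and $\mathsf N(B|M)$ is defined from $h(B|M)$.

## II. Channel Model

The output at time $i$ is
$$Z_i=\sum_{k=1}^K(X_{k,i}+S_{k,i})+N_i. \tag{1}$$
The variables $S_{k,i}\sim\mathcal N(0,Q_k)$ and $N_i\sim\mathcal N(0,1)$ are all independent. We assume $Q_k>0$ and put $Q=\sum_kQ_k$.

The messages $M=(M_0,M_1,\dots,M_K)$ are uniform and independent of each other, the states and the noise. Encoder $k$ knows the common message $M_0$ and its private message $M_k$, and sends
$$X_{k,i}=f_{k,i}(M_0,M_k,S_k^{i-1}).$$
For $K=2$, this is a Gaussian instance of the strictly causal model of [7, Remark 1].

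From $Z^n$, the decoder recovers $M$ and estimates $S_i=(S_{1,i},\dots,S_{K,i})^T$. The distortion is
$$d(s,\hat s)=\omega_0\big(\mathbf 1^T(s-\hat s)\big)^2+\sum_{k=1}^K\omega_k(s_k-\hat s_k)^2=(s-\hat s)^TW(s-\hat s), \tag{2}$$
where $W=\operatorname{diag}(\omega_1,\dots,\omega_K)+\omega_0\mathbf 1\mathbf 1^T$. The weights are nonnegative and not all zero.

For $D>0$, the C-D region $\mathcal C(D)$ consists of the rate tuples $(R_0,\dots,R_K)$ approached by sequences of codes with vanishing error probability and
$$\limsup_n\frac1n\sum_i\mathbb E\,d(S_i,\hat S_i)\le D,\qquad \limsup_n\frac1n\sum_{k,i}\mathbb EX_{k,i}^2\le P.$$
The region may be empty. Individual power constraints are considered in Theorem 3.

## III. Main Results

Let $\mathcal J$ be the set of matrices
$$J=\operatorname{diag}\Big(\frac1{Q_1}+q_1,\dots,\frac1{Q_K}+q_K\Big)+\gamma\mathbf 1\mathbf 1^T,\qquad q_k\ge0,\quad\gamma\ge1. \tag{3}$$
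In our code, $J^{-1}$ is the error covariance, $q_k$ is the precision of encoder $k$'s description, and $\gamma$ is the analog gain. The value $\gamma=1$ means that no analog signal is sent. Define
$$\Lambda(D)=\min\Big\{\det J\prod_kQ_k:\ J\in\mathcal J,\ \operatorname{tr}(WJ^{-1})\le D\Big\}. \tag{4}$$
Let $\mathcal R(D)$ be the set of nonnegative rate tuples with
$$\Lambda(D)\,e^{2R_{[K]}}\,\frac{K-1+e^{2R_0}}{K}\le1+P+Q. \tag{5}$$
For $K=2$, we also use the thresholds
$$\delta(t)=\min_{k=1,2}\frac{2\omega_kQ_k}{1+Q_k+t}.$$

**Theorem 1.** *Under the total power constraint, $\mathcal C(D)=\mathcal R(D)$ in each of the following cases.*

1. *$K$ and $D$ are arbitrary, and $\omega_1=\dots=\omega_K=0$.*
2. *$K$ is arbitrary, and $D\le K\min\{\omega_0,\omega_1Q_1,\dots,\omega_KQ_K\}$.*
3. *$K=2$, $\omega_0=0$, and $D$ is arbitrary.*
4. *$K=2$, $Q_1=Q_2$, $\omega_1=\omega_2$, and $D$ is arbitrary.*
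5. *$K=2$ and $D\le\delta(0)$.*

Case 5 has a closed form that displays both effects. Put $w=\sqrt{W_{11}W_{22}}$. Then
$$\frac{\Lambda(D)}{Q_1Q_2}=\begin{cases}4\det W/D^2,&D\le2\omega_0,\\ x^2-1,&D\ge2\omega_0,\end{cases}\qquad x=\frac{w+\sqrt{w^2+D(D-2\omega_0)}}{D}. \tag{6}$$
The first branch is attained by $J=2W/D$, which has $\gamma=2\omega_0/D$. The second is attained by $\gamma=1$ and $J_{kk}=xW_{kk}/w$.

**Theorem 2.** *Under the total power constraint, $\mathcal R(D)\subseteq\mathcal C(D)$ for all $K$, $W$ as in (2), and $D$. Conversely, every tuple in $\mathcal C(D)$ satisfies (5) with $\Lambda(D)$ replaced by $\Lambda(D)/e$. For each $R_0$, the two bounds on $R_{[K]}$ thus differ by $1/2$ nat.*

**Theorem 3.** *Let $K=2$, impose individual power constraints $P_1,P_2>0$, and put $P=P_1+P_2$. In each of the following cases, a rate triple is achievable if and only if it satisfies (5).*

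*(a) $P_1=P_2$, $Q_1=Q_2$, $\omega_1=\omega_2$ and $R_1=R_2$, with $D$ arbitrary.*

*(b) Either $P_1=P_2$ or $R_0=0$, and $D\le\delta(t)$, where*
$$t=\frac{2\kappa Q}{\min\{Q_1,Q_2\}},\qquad\kappa=\max\Big\{\frac{P_1}{P_2},\frac{P_2}{P_1}\Big\}.$$

The threshold in (b) depends on the powers only through their ratio.

For $K=2$, let $\mathcal R_{\rm des}(D)$ be the closure of the strictly causal region of [7, Theorem 1 and Remark 1]. We evaluate it for (1) without feedback, with arbitrary auxiliary variables and $\mathbb E[X_1^2+X_2^2]\le P$.

**Proposition 1.** *Let $K=2$.*

*(a) If $D\le\delta(0)$ and $\Lambda(D)<1+P+Q$, then $\mathcal R_{\rm des}(D)=\mathcal C(D)$ if and only if $D\ge2\omega_0$.*

*(b) If $(\omega_0,\omega_1,\omega_2)=(1,0,0)$, every triple in $\mathcal R_{\rm des}(D)$ satisfies*
$$R_1+R_2\le\frac12\log\frac{(1+P+Q)(1+Q)D^2}{4Q_1Q_2}. \tag{7}$$

Achievability is proved in Section V, and the converse statements in Section VI.

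## IV. Examples and Applications

### A. Separating two interferers

Let $K=2$, and require mean squared errors $D_1$ and $D_2$ on the two states. The proof of case 3 treats the two errors separately, so it also covers this pair of constraints. The region is (5) with
$$\Lambda=\max\Big\{1+Q,\ \frac{Q_1(1+Q_2)}{D_1},\ \frac{Q_2(1+Q_1)}{D_2},\ \frac{Q_1Q_2}{D_1D_2}\cdot\frac{1+\sqrt{1+4D_1D_2}}2\Big\}. \tag{8}$$
It is achieved with $\gamma=1$, so descriptions alone are optimal.

The lossless converse of [9] subtracts the entropy of the state from the available rate. Its direct lossy analogue subtracts the rate-distortion function, which gives only $\Lambda\ge Q_1Q_2/(D_1D_2)$ for $D_k\le Q_k$. By (8), this is never tight. For $Q_1=Q_2=10$ and $D_1=D_2=1$, it overestimates the sum capacity by $0.24$ nat.

### B. A multi-sensor network estimating the total state

Let $\omega_0=1$ and let the other weights vanish. Then $\Lambda(D)=\max\{1+Q,Q/D\}$. The least achievable distortion is $Q/(1+P+Q)$. From that distortion upward, the sum capacity at $R_0=0$ is
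$$\frac12\log\frac{1+P+Q}{\max\{1+Q,Q/D\}}. \tag{9}$$
This equals the trade-off of a single encoder that knows the total state strictly causally [2]. Distributing the state among any number of sensors therefore costs nothing. By Lemma 1 below, (9) is also attained under individual power constraints proportional to the $Q_k$.

For $K=2$, comparing (7) with (9) shows that the inner bound of [7] loses at least $\frac12\log(1/D)-O(1)$ nats as $D\to0$. Its least distortion decays no faster than $P^{-1/2}$, whereas the optimum decays as $P^{-1}$.

## V. Proof of Achievability

Fix $J\in\mathcal J$ and put $\sigma=1+\gamma Q$. Let $\tilde S_k\sim\mathcal N(0,Q_k)$ be independent, and define
$$Y=\sqrt\gamma\sum_k\tilde S_k+N,\qquad V_k=\sqrt{q_k}\,\tilde S_k+N_k',$$
with independent standard Gaussian noises. Then $\operatorname{Var}Y=\sigma$ and $\operatorname{Cov}(\tilde S|V,Y)=J^{-1}$. Moreover,
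$$\rho:=I(\tilde S;V|Y)=\frac12\log\frac{\det J\prod_kQ_k}{\sigma}. \tag{10}$$

**Lemma 1.** *Suppose that nonnegative numbers $b,p_k,\rho_k$ satisfy, for every nonempty $A\subseteq[K]$,*
$$R_0\le\mathsf C\Big(\frac{K^2b^2}{\sigma+p_{[K]}}\Big),\qquad R_A+\rho_A\le\mathsf C\Big(\frac{p_A}\sigma\Big),\qquad\rho_A\ge I(\tilde S_A;V_A|V_{A^c},Y). \tag{11}$$
*Then the rates are achievable with distortion $\operatorname{tr}(WJ^{-1})$ and with power $(\gamma-1)Q_k+p_k+b^2$ at encoder $k$.*

We prove the lemma in the next three subsections. After an arbitrarily small increase of the $\rho_k$, the $p_k$ and $b$, we may assume that the inequalities are strict.

### A. State rotation

Put $\alpha=\gamma^{-1/2}$ and $\beta=\sqrt{1-\alpha^2}$. Encoder $k$ keeps a scalar memory $G_{k,i}$, initialized by an independent $G_{k,1}\sim\mathcal N(0,Q_k)$. After time $i$, it computes
$$\begin{pmatrix}\tilde S_{k,i}\\G_{k,i+1}\end{pmatrix}=\begin{pmatrix}\alpha&-\beta\\\beta&\alpha\end{pmatrix}\begin{pmatrix}S_{k,i}\\G_{k,i}\end{pmatrix}.$$
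It transmits
$$X_{k,i}=X'_{k,i}-\sqrt{\gamma-1}\,G_{k,i},$$
where $X'_{k,i}$ is a digital signal specified below. The memory $G_{k,i}$ involves only past states. The channel becomes
$$Z_i=\sum_kX'_{k,i}+Y_i,\qquad Y_i=\sqrt\gamma\sum_k\tilde S_{k,i}+N_i. \tag{12}$$

The map $(S_k^n,G_{k,1})\mapsto(\tilde S_k^n,G_{k,n+1})$ is orthogonal. Hence the sequences $\tilde S_k^n$ are independent and i.i.d. $\mathcal N(0,Q_k)$. The analog signal has power $(\gamma-1)Q_k$.

Given estimates of the $\tilde S_k^n$, the decoder estimates each $G_{k,n+1}$ by zero and inverts the map. The map is the same for all $k$, so it preserves inner products between the error sequences of different encoders. The error vectors $e_i$ on $S_i$ and $\tilde e_i$ on $\tilde S_i$ therefore satisfy
$$\sum_ie_ie_i^T\preceq\sum_i\tilde e_i\tilde e_i^T+G_{n+1}G_{n+1}^T, \tag{13}$$
where $G_{n+1}=(G_{k,n+1})_k$. The last term has expectation $O(1)$. It thus suffices to estimate $\tilde S^n$ over the channel (12).

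### B. Encoding and decoding

Split the transmission into $m$ blocks of length $\ell$. For each block, draw independent Gaussian codebooks. The common codebook has rate $R_0$ and unit power. The private codebook of encoder $k$ has rate $R_k+\rho_k$ and power $p_k$.

Encoder $k$ quantizes and bins the previous block of $\tilde S_k$ at rate $\rho_k$, using the test channel $V_k$. In the first block it uses a fixed index. The bin index and the fresh private message select a private codeword $U_k^\ell$. With $U^\ell$ the common codeword, the digital signal is $bU^\ell+U_k^\ell$.

In each block, the decoder recovers the common codeword and then the private codewords. It subtracts them to obtain $Y^\ell$. It estimates that block of $\tilde S$ from $Y^\ell$ and the bin indices sent in the next block. The estimate is set to zero in the last block, and also whenever its squared norm exceeds $9\ell Q$.

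### C. Analysis

The indices sent in a block are independent of that block's channel codebooks and of its noise $Y^\ell$. By the first two conditions of (11), the channel decoding error probability vanishes [16].

The third condition is the distributed Wyner–Ziv (Berger–Tung) condition [16], [17]. For any $\varepsilon>0$, it gives an empirical error covariance within $\varepsilon$ of $J^{-1}$ in each of the first $m-1$ blocks, with probability tending to one. The truncation makes the empirical distortion uniformly integrable. By (13), its excess over $\operatorname{tr}(WJ^{-1})+O(\varepsilon+1/m)$ tends to zero in mean.

Under random coding, the digital signals are Gaussian and independent of the analog signals. The empirical power of encoder $k$ therefore converges in mean to $(\gamma-1)Q_k+p_k+b^2$.

The sum of the error indicator, the excess distortion and the excess powers thus has vanishing expectation. This remains true for some fixed choice of the codebooks and initial memories. Letting $m\to\infty$ and $\varepsilon\to0$ proves Lemma 1. ∎

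### D. Total power

Let $J$ attain (4), and let the rates satisfy (5). Choose
$$\rho_k=I(\tilde S_k;V_k|V_1,\dots,V_{k-1},Y).$$
This is the successive-decoding vertex of the third condition in (11), and $\rho_{[K]}=\rho$. Choose the $p_k$ so that
$$\sigma+p_1+\dots+p_k=\sigma\exp\Big(2\sum_{j=1}^k(R_j+\rho_j)\Big),\qquad k\in[K].$$
Then $(R_k+\rho_k)_k$ is a vertex of the MAC region in (11).

By (10), $T:=\sigma+p_{[K]}$ equals $\Lambda(D)e^{2R_{[K]}}$. Take $b^2=T(e^{2R_0}-1)/K^2$. The total power is
$$T-1-Q+Kb^2=T\,\frac{K-1+e^{2R_0}}K-1-Q\le P.$$
Hence $\mathcal R(D)\subseteq\mathcal C(D)$.

### E. Individual powers

For Theorem 3(a), time-share equally between the code above and its copy with the encoders exchanged.

For part (b), use the matrix $J$ given after (6). In the first branch, $\operatorname{tr}(WJ^{-1})=D$ is immediate. In the second branch, $x>1$ solves
$$D(x^2-1)=2(wx-\omega_0). \tag{14}$$
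Since $\det J=x^2-1$, this again says that $\operatorname{tr}(WJ^{-1})=D$.

In both branches $J_{kk}\ge2W_{kk}/D$, and so
$$q_kQ_k\ge\frac{2\omega_kQ_k}D-Q_k-1.$$
Thus $J\in\mathcal J$ if $D\le\delta(0)$, and $q_kQ_k\ge t$ if $D\le\delta(t)$.

Set
$$T=\frac{2(1+P+Q)}{1+e^{2R_0}},\qquad b^2=\frac{T(e^{2R_0}-1)}4,\qquad P_k'=P_k-b^2,\qquad p_k=P_k'-(\gamma-1)Q_k.$$
Then $\sigma+p_1+p_2=T$, so the first condition of (11) holds. By (5) and the expansion of $\det J$,
$$T\ge\Lambda(D)\ge1+(1+t)\gamma Q.$$
Hence $P_1'+P_2'=T-1-Q\ge t\gamma Q$.

Under either hypothesis of (b), $P_1'/P_2'=P_1/P_2$. As $t\ge4\kappa$, we get $P_k'\ge2\gamma Q$, and so $P_k'/2\le p_k\le P_k'$. The ratio $p_1/p_2$ therefore lies in $[1/(2\kappa),2\kappa]$.

Write $k'$ for the index other than $k$, and put
$$C_k=\mathsf C(p_k/\sigma),\qquad C=\mathsf C\big((p_1+p_2)/\sigma\big),\qquad I_k=I(\tilde S_k;V_k|Y).$$
Since $\operatorname{Var}(\tilde S_k|Y)=Q_k(1+\gamma Q_{k'})/\sigma\ge Q_kQ_{k'}/Q$, we have
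$$I_k\ge\mathsf C(2\kappa)\ge\mathsf C\Big(\frac{p_k}{\sigma+p_{k'}}\Big)=C-C_{k'}. \tag{15}$$
Also $R_1+R_2+\rho\le C$, by (5) and (10).

With $\rho_2=\rho-\rho_1$, the remaining conditions of (11) read
$$\rho_1\in[\rho-I_2,\ I_1]\cap[R_2+\rho-C_2,\ C_1-R_1].$$
Both intervals are nonempty, because $\rho\le I_1+I_2$ and $C\le C_1+C_2$. By (15), the left endpoint of each is at most the right endpoint of the other. So they intersect, and Lemma 1 applies.

## VI. Proof of the Converse

### A. Entropy conservation and the rate bound

Fix a code of length $n$, and let $B_k=X_k^n+S_k^n$. Given $M$, the first $i-1$ entries of $B_k$ determine $S_k^{i-1}$ recursively. Conditionally on those entries, $B_{k,i}$ is therefore Gaussian with variance $Q_k$. For every message value $\mu$, it follows that
$$\mathsf N(B_k|M=\mu)=Q_k. \tag{16}$$
Moreover, $B_k$ and $S_k^n$ determine each other given $M$.

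Define
$$\lambda=\mathsf N(Z^n|M)=e^{\frac2nI(S^n;Z^n|M)},\qquad\Delta=\frac{\prod_kQ_k}{\lambda},\qquad\Sigma=\frac1n\sum_i\mathbb E\operatorname{Cov}(S_i|M,Z^n).$$
The code's distortion is at least $\operatorname{tr}(W\Sigma)$. The Gaussian maximum-entropy bound and the entropy power inequality (EPI) give
$$\Sigma\preceq\operatorname{diag}(Q_1,\dots,Q_K),\qquad\Delta\le\det\Sigma,\qquad\lambda\ge1+Q. \tag{17}$$

Given $M_0$, the inputs at time $i$ are independent of one another and of $(S_i,N_i)$. Hence
$$T:=\frac1n\sum_i\mathbb E\operatorname{Var}(Z_i|M_0)=1+Q+\frac1n\sum_{k,i}\mathbb E\operatorname{Var}(X_{k,i}|M_0).$$
Applying the Cauchy–Schwarz inequality to $\sum_k\mathbb E[X_{k,i}|M_0]$ gives
$$T':=\frac1n\sum_i\operatorname{Var}Z_i\le T+K(1+P+Q-T)+o(1).$$
By Fano's inequality,
$$nR_{[K]}\le h(Z^n|M_0)-h(Z^n|M)+o(n),\qquad n(R_0+R_{[K]})\le h(Z^n)-h(Z^n|M)+o(n).$$
Thus $\lambda e^{2R_{[K]}}\le T+o(1)$ and $\lambda e^{2(R_0+R_{[K]})}\le T'+o(1)$. We add these with weights $(K-1)/K$ and $1/K$.

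The pair $(\Sigma,\lambda)$ is bounded, so it converges along a subsequence. Its limit satisfies $\operatorname{tr}(W\Sigma)\le D$ and
$$\lambda e^{2R_{[K]}}\frac{K-1+e^{2R_0}}K\le1+P+Q. \tag{18}$$
The constraints on $(\Sigma,\lambda)$ proved in this section all pass to this limit. For Theorem 1, it remains to show that $\lambda\ge\Lambda(D)$.

### B. The dependence that remains after decoding

We use the following form of the strong EPI [10]. Let $A,B,N$ be independent vectors in $\mathbb R^n$ with densities and finite second moments, and let $N$ be Gaussian. Then
$$\mathsf N(A+N)\,\mathsf N(B+N)\ge\mathsf N(A)\,\mathsf N(B)+\mathsf N(N)\,\mathsf N(A+B+N). \tag{19}$$

**Lemma 2.** *For $K=2$, every code satisfies*
$$\Sigma_{11}\Sigma_{22}\ge\Delta+\Delta^2,\qquad\Sigma_{kk}\ge\Delta\,(1+1/Q_{k'}),\quad k=1,2. \tag{20}$$

*Proof.* Put $a_k=\mathsf N(B_k+N^n|M)$. Given $M=\mu$, the vectors $B_1,B_2,N^n$ are independent. Apply (19) to them, insert (16), take logarithms and average over $\mu$. Since $u\mapsto\log(Q_1Q_2+e^u)$ is convex, we obtain
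$$a_1a_2\ge Q_1Q_2+\lambda.$$
The ordinary EPI gives $a_k\ge1+Q_k$.

Next,
$$\frac n2\log\frac{Q_k}{\Sigma_{kk}}\le I(S_k^n;Z^n|M)=h(Z^n|M)-h(B_{k'}+N^n|M)=\frac n2\log\frac\lambda{a_{k'}}.$$
Hence $\Sigma_{kk}\ge\Delta a_{k'}/Q_{k'}$. Together with the bounds on $a_1$ and $a_2$, this gives (20). ∎

By comparison, (17) gives only $\Sigma_{11}\Sigma_{22}\ge\Delta$. The additional term $\Delta^2$ is the cost of the remaining dependence.

### C. Completion of Theorems 1 and 3

*Case 1.* The Gaussian rate-distortion bound for $\mathbf 1^TS$ gives $\lambda\ge\omega_0Q/D$. Take all $q_k=0$ and $\gamma=(\lambda-1)/Q$, which is at least one by (17). This matrix has objective value $\lambda$ in (4) and distortion $\omega_0Q/\lambda\le D$.

*Case 2.* The matrix $J=KW/D$ lies in $\mathcal J$ and has distortion $D$. By the arithmetic–geometric mean inequality, $\det(W\Sigma)\le(D/K)^K$. Hence $\Delta\le1/\det J$.

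*Case 3.* By (17) and (20), the numbers $x_k=\Sigma_{k'k'}/\Delta$ satisfy $x_k\ge1+1/Q_k$ and
$$(1+1/Q_1)(1+1/Q_2)\le1+1/\Delta\le x_1x_2.$$
We can therefore choose $J_{kk}\in[1+1/Q_k,\,x_k]$ with $J_{11}J_{22}=1+1/\Delta$. Put $J_{12}=1$. Then $J\in\mathcal J$ and $\det J=1/\Delta$, while
$$(J^{-1})_{kk}=\Delta J_{k'k'}\le\Sigma_{kk}.$$
This proves case 3. Formula (8) is the least $\lambda\ge1+Q$ satisfying (20) with $\Sigma_{kk}=D_k$, so it follows as well.

*Case 4.* Put $v=Q_1=Q_2$ and $s_\pm=\frac12(1,\pm1)\,\Sigma\,(1,\pm1)^T$. Then
$$\operatorname{tr}(W\Sigma)=\omega_1(s_++s_-)+2\omega_0s_+.$$
By (17) and (20),
$$s_-\le v,\qquad\Delta\le s_+s_-,\qquad\Delta\le\frac{v^2}{1+2v},\qquad s_++s_-\ge2\sqrt{\Delta+\Delta^2}. \tag{21}$$

Let $J(y)^{-1}$ have eigenvalue $\Delta/y$ on $(1,1)^T$ and eigenvalue $y$ on $(1,-1)^T$. Then $\det J(y)=1/\Delta$. Moreover, $J(y)\in\mathcal J$ exactly when
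$$y_0:=\Delta+\sqrt{\Delta+\Delta^2}\le y\le v.$$
The third inequality of (21) gives $y_0\le v$. The fourth gives $y_0+\Delta/y_0\le s_++s_-$.

Take the largest $y\in[y_0,v]$ with $y+\Delta/y\le s_++s_-$. We claim that $\Delta/y\le s_+$. If $y=v$, this follows from the first two inequalities of (21). Otherwise the pair $(y,\Delta/y)$ has the same sum as $(s_+,s_-)$ and no larger product. Its smaller member $\Delta/y$ is then at most $\min\{s_+,s_-\}$. In both cases, $\operatorname{tr}(WJ(y)^{-1})\le\operatorname{tr}(W\Sigma)$.

*Case 5.* If $D\le2\omega_0$, case 2 applies. Suppose that $D\ge2\omega_0$, and put $y=\sqrt{\Sigma_{11}\Sigma_{22}-\Delta}$. By (17) and (20), $y\ge|\Sigma_{12}|$ and $y\ge\Delta$. Therefore
$$D\ge\operatorname{tr}(W\Sigma)\ge F(\Delta,y):=2w\sqrt{\Delta+y^2}-2\omega_0y.$$

Let $\Delta_*=1/(x^2-1)$. By (14), $F(\Delta_*,\Delta_*)=D$. The function $F(\Delta_*,\cdot)$ is convex, and its derivative at $\Delta_*$ is $2(w/x-\omega_0)$. This is nonnegative, because (14) and $D\ge2\omega_0$ imply $wx\ge\omega_0x^2$.

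If $\Delta>\Delta_*$, then $y>\Delta_*$ and
$$F(\Delta,y)>F(\Delta_*,y)\ge F(\Delta_*,\Delta_*)=D,$$
which is a contradiction. Thus $\Delta\le\Delta_*$, and $1/\Delta_*$ is the determinant of the feasible matrix found in Section V-E.

For every $J\in\mathcal J$, the pair $(\Sigma,\Delta)=(J^{-1},1/\det J)$ also satisfies (17) and (20). The same argument therefore shows that (6) is the minimum in (4).

This proves Theorem 1. Individual power constraints imply the total one, so cases 4 and 5 also give the converse of Theorem 3. ∎

### D. Proof of the outer bound in Theorem 2

We use the geometric Brascamp–Lieb inequality in its entropy form [18], [19]. Let the matrices $L_j$ and numbers $c_j\ge0$ satisfy $L_jL_j^T=I$ and $\sum_jc_jL_j^TL_j=I$. Then
$$h(B)\le\sum_jc_jh(L_jB)$$
for every random vector $B$ with a density and finite second moments.

Let $u_0=\mathbf 1$, and let $u_1,\dots,u_K$ be the coordinate vectors. Put
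$$\nu_0=\min\{1,\mathbf 1^T\Sigma\mathbf 1\},\qquad\nu_k=\Sigma_{kk},\qquad J=\sum_{j=0}^K\frac{u_ju_j^T}{\nu_j},\qquad c_j=\frac{u_j^TJ^{-1}u_j}{\nu_j}.$$
By (17), the $\nu_j$ are positive and $J\in\mathcal J$. We have $c_j\le1$ because $J\succeq u_ju_j^T/\nu_j$. Taking a trace gives $\sum_{j=0}^Kc_j=K$. In particular,
$$\operatorname{tr}(WJ^{-1})\le\sum_j\omega_j\nu_j\le\operatorname{tr}(W\Sigma).$$

Let $\Xi=(S_1^n,\dots,S_K^n)$ if $\nu_0<1$, and let $\Xi=(B_1,\dots,B_K)$ otherwise. In both cases,
$$\frac2nh(\Xi|M,Z^n)=\log\big((2\pi e)^K\Delta\big),\qquad\mathsf N(u_j^T\Xi|M,Z^n)\le\nu_j,\quad 0\le j\le K. \tag{22}$$
In the first case, these follow from the definition of $\Delta$ and the maximum-entropy bound. In the second case, (16) and the bijections $B_k\leftrightarrow S_k^n$ leave the joint and single-encoder conditional entropies unchanged. The remaining bound holds because
$$h\Big(\sum_kB_k\,\Big|\,M,Z^n\Big)=h(N^n|M,Z^n)\le h(N^n).$$

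Conditionally on $(M,Z^n)$, apply the Brascamp–Lieb inequality to $(J^{1/2}\otimes I_n)\Xi$ with
$$L_j=(c_j\nu_j)^{-1/2}\,(u_j^TJ^{-1/2})\otimes I_n.$$
Averaging and using (22), we obtain
$$\log(\Delta\det J)\le\sum_{j=0}^Kc_j\log\frac1{c_j}\le\sum_{j=0}^K(1-c_j)=1.$$
In the limit, $\lambda\ge\Lambda(D)/e$, and (18) completes the proof. ∎

### E. Proof of Proposition 1

The bound of [7] uses the auxiliary variables $\Omega=(A,T,V)$, where
$$U_0=(U,W_1,W_2),\quad A=(U_0,U_1,U_2),\quad T=(T_1,T_2),\quad V=(V_1,V_2).$$
With strictly causal side information and no feedback, its factorization has the following properties.

- The inputs are functions of $A$ and are independent given $U_0$.
- $A$ is independent of $(S,T)$, and $N$ is independent of $(S,\Omega)$.
- $S_1$ and $S_2$ are independent given $\Omega$.

The rates exchanged between the encoders are zero. The sum-rate constraints of [7] then give
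$$R_1+R_2\le I(A;T,Z|U_0)-I(T;S|Z)-I(V;S|A,T,Z).$$
Here $I(T;S|Z)=I(T;S)-I(T;Z)\ge I(T;S)-I(T;Z|U_0)$. By the chain rule,
$$R_1+R_2\le h(Z|U_0)-h(N)-I(S;\Omega,Z)\le\frac12\log\frac{(1+P+Q)\Delta'}{Q_1Q_2}, \tag{23}$$
where $\Delta'=e^{2h(S|\Omega,Z)}/(2\pi e)^2$.

We bound $\Delta'$ by the method of [15]. Let $\Sigma=\mathbb E\operatorname{Cov}(S|\Omega,Z)$ and $u=(1,-1)^T$. Let $Z'=u^TS+N'$, with $N'$ an independent standard Gaussian. The $s_1s_2$ terms in the log-likelihoods of $Z$ and $Z'$ cancel, so the states are independent given $(\Omega,Z,Z')$. Their error covariance is then some $\operatorname{diag}(g_1,g_2)$, and linear estimation gives
$$\operatorname{diag}(g_1,g_2)\preceq\tilde\Sigma:=\Sigma-\frac{\Sigma uu^T\Sigma}{1+u^T\Sigma u}. \tag{24}$$

Since $I(S;Z'|\Omega,Z)\le\mathsf C(u^T\Sigma u)$, we have
$$\Delta'\le(1+u^T\Sigma u)\,g_1g_2\le(1+u^T\Sigma u)\Big(\sqrt{\tilde\Sigma_{11}\tilde\Sigma_{22}}-|\tilde\Sigma_{12}|\Big)^2=:\phi(\Sigma). \tag{25}$$
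The second step combines $(\tilde\Sigma_{11}-g_1)(\tilde\Sigma_{22}-g_2)\ge\tilde\Sigma_{12}^2$ with the Cauchy–Schwarz inequality.

*(a)* If $D\ge2\omega_0$, the optimal matrix has $\gamma=1$. Conditions (11) are then those of [7] with constant $W_k$ and $T_k$ and Gaussian $U$, $U_k$ and $V_k$. So the regions coincide.

Now let $D<2\omega_0$. The function $\phi$ is continuous and satisfies $\phi(\Sigma)\le\det\Sigma$. For $\Sigma\succ0$, this inequality is strict unless $\tilde\Sigma_{12}=0$.

On the compact set $\{\Sigma\succeq0:\operatorname{tr}(W\Sigma)\le D\}$, the determinant has the unique maximizer $\Sigma_*=(D/2)W^{-1}$. At $\Sigma_*$, the off-diagonal entry of $\tilde\Sigma^{-1}$ is $2\omega_0/D-1\ne0$. Hence the maximum of $\phi$ on this set is strictly less than $\det\Sigma_*$. By (6) and (23), the region of [7] misses the maximal private sum rate, which is positive by assumption.

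*(b)* By (24), $g_1+g_2\le\mathbf 1^T\Sigma\mathbf 1\le D$. Also $u^T\Sigma u\le Q$. The first inequality of (25) gives $\Delta'\le(1+Q)D^2/4$, and (23) yields (7). ∎

## VII. Conclusion

We determined the C-D region of the Gaussian MAC with independent, strictly causally known states in the cases listed in Theorems 1 and 3. Under a total power constraint, we bounded the remaining cases to within $1/2$ nat. For two encoders at small distortion, descriptions alone are optimal exactly when $D\ge2\omega_0$. Below that level, the optimum is reached by adding an analog rotation of the states.

Several cases remain open. For three or more encoders estimating the individual states, our method would need a sharp extension of (19) to more summands. Individual power constraints are not settled in general. Our converse also does not cover causal side information, correlated states or feedback.
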